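# The Best Parametrization for Conditional Density Filtering: Parametric Rate Almost Everywhere, but Not Everywhere

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional density filtering (C-DF) replaces a posterior distribution by a product of conditional posteriors, so its accuracy depends on the parametrization. We study how accurate it can be in $C^1$ coordinates fixed before any data arrive. For every regular i.i.d. model with a compact convex parameter space, we construct coordinates in which the C-DF stationary law, with root-$t$ consistent plug-in estimates, converges to the posterior in total variation at every interior parameter value. The error after $t$ observations is $O_P(t^{-1/2})$ at almost every value. We then prove two lower bounds for exponential families satisfying a curvature condition, which holds for the Gaussian covariance model in dimension four or more. They apply to every $C^1$ parametrization and every approximation with independent scalar coordinates. The error is never $o_P(t^{-1/2})$, and outside a meagre set of parameter values it is not $O_P(t^{-\gamma})$ for any $\gamma>1/3$. Thus, for these models, neither the rate nor the qualification "almost every" can be improved.

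## 1 Introduction

Online Bayesian methods often gain speed by handling groups of parameters separately. The C-DF algorithm of Qamar, Guhaniyogi and Dunson (2014), hereafter QGD, samples each group from its conditional posterior, with the other groups held at point estimates. Building on Yang and Dunson (2013), QGD identify the stationary law of this sampler and give conditions under which the draws approach the exact posterior in total variation. No rate is given. Their Lemma 6.4 presents the key condition, that the stationary law merges with the posterior, as a consequence of consistency and standard regularity.

However, the stationary law makes the groups independent. In a regular model it can merge with the posterior only if the Fisher information is block diagonal. The same defect is well understood for mean-field variational Bayes (Wang and Blei, 2019). Sequential Gaussian approximations can avoid it by carrying a full covariance matrix (Lee, Choi and Chae, 2025), but this gives up the separation between groups on which C-DF is based.

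The classical remedy is an orthogonal parametrization. One scalar parameter can be made orthogonal to the rest by solving differential equations (Cox and Reid, 1987), and smooth, fully orthogonal coordinates exist locally in dimension at most three (DeTurck and Yang, 1984). In higher dimensions, curvature generally rules them out (Tod, 1992; Gauduchon and Moroianu, 2020). These results concern smooth coordinates and exact orthogonality. They leave open how accurate a factorized posterior can be when the coordinates are only continuously differentiable.

We determine the best rate available at almost every parameter value. Every regular model has one $C^1$ parametrization in which the C-DF stationary law, with root-$t$ consistent estimates, has error $O_P(t^{-1/2})$ almost everywhere, for every grouping. For exponential families with a curvature obstruction and scalar groups, no $C^1$ parametrization does better at even one parameter value. For the same families, every $C^1$ parametrization has a dense, indeed residual, set of values where no exponent above $1/3$ is attained.

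The construction alternates oscillatory perturbations in the style of Nash (1954) and Kuiper (1955) with a second-order version of the cube-by-cube corrections of Alberti (1991). The second lower bound turns statistical accuracy into Hölder regularity by a dyadic argument of the type due to Campanato (1963). It then uses commutator estimates from Constantin, E and Titi (1994), in the way that Conti, De Lellis and Székelyhidi (2012) use them to prove Borisov's rigidity theorem for isometric embeddings.

Section 2 defines the models and the approximation. Section 3 gives two examples and introduces the curvature condition. Section 4 states the convergence results and lower bounds, and Section 5 discusses what remains open. All proofs appear in the Appendix.

## 2 Conditional density filtering in fixed coordinates

### 2.1 Models and parametrizations

Observations $D_1,D_2,\dots$ are i.i.d. with density $p_{\theta_0}$. The parameter space $\Theta\subset\mathbb R^p$, $p\ge2$, is compact and convex, and $\theta_0$ is an interior point.

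**Definition.** The model is *regular* if the following hold.

1. It is defined and identifiable on a neighborhood of $\Theta$, and $\log p_\theta$ is $C^3$ in $\theta$. Its derivatives of orders one to three are bounded on $\Theta$ by a function of the observation with finite second moment under each $P_\theta$.
2. The score has mean zero. The Fisher information $g(\theta)=-\mathbb E_\theta\nabla^2\log p_\theta$ is positive definite and $C^\infty$ on that neighborhood.
3. The prior is supported on $\Theta$ and has a positive Lipschitz density there.

A *parametrization* is a $C^1$ diffeomorphism $\eta=u(\theta)$ from a neighborhood of $\Theta$ onto an open subset of $\mathbb R^p$. It may depend on the model, but not on $t$, the data or $\theta_0$. Write $\varphi=u^{-1}$ and $\eta_0=u(\theta_0)$. The information matrix for $\eta$ is
$$G=D\varphi^{\top}g(\varphi)\,D\varphi .$$
The prior is transformed by change of variables, and $\pi_t$ denotes the posterior of $\eta$ given $D_1,\dots,D_t$.

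### 2.2 The C-DF stationary law

Partition the coordinates of $\eta$ into groups $\mathcal G_1,\dots,\mathcal G_k$, and let $\hat\eta_t$ be an estimator. The stationary law of the C-DF kernel, given for two groups in Lemma 6.2 of QGD, is
$$f_t(\eta)=\prod_{l=1}^k\pi_t\big(\eta_{\mathcal G_l}\mid \hat\eta_{t,-\mathcal G_l}\big).\tag{1}$$
With scalar groups, one sweep of exact conditional sampling is a draw from $f_t$.

For the lower bounds we use
$$\Delta_t=\inf_{Q_1,\dots,Q_p}d_{TV}(\pi_t,\;Q_1\otimes\cdots\otimes Q_p).\tag{2}$$
This is at most the error of (1) with scalar groups. It also bounds from below the error of fully factorized variational Bayes, and of scalar C-DF given any values of its surrogate statistics.

## 3 Illustrating examples

### 3.1 A Gaussian mean

Let $D_t\sim N(\theta,V)$ with $V$ known and not diagonal, and use scalar groups. By Lemma 4.1 below, the error of (1) in the original coordinates stays bounded away from zero, however good the estimates are. The linear parametrization $\eta=V^{-1/2}\theta$ reduces it to $O_P(t^{-1/2})$ for root-$t$ consistent estimates. This repair works because $g$ is constant.

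### 3.2 A Gaussian covariance matrix

Let $R$ be the Riemann curvature tensor of the Fisher metric $g$.

**Definition.** A model is *obstructed* if at no interior point of $\Theta$ is there a $g$-orthonormal basis $e_1,\dots,e_p$ such that
$$R(e_i,e_j,e_k,e_l)=0\quad\text{for all distinct }i,j,k,l.\tag{3}$$

Condition (3) is the classical necessary condition for smooth orthogonal coordinates (Tod, 1992; Gauduchon and Moroianu, 2020).

**Lemma 3.1.** *The model $N_d(0,\Sigma)$ is obstructed for $d\ge4$.*

This model is an exponential family with natural parameter $\Sigma^{-1}$. It is regular on any compact convex set of positive definite precision matrices with nonempty interior, given a prior as above.

## 4 Convergence behavior under reparametrization

### 4.1 Convergence in a given parametrization

**Definition.** The map $\varphi$ is *tame* at $\eta_0$ if, as $\eta\to\eta_0$,
$$\begin{aligned}
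\varphi(\eta)&=\varphi(\eta_0)+D\varphi(\eta_0)(\eta-\eta_0)+O(|\eta-\eta_0|^2),\\
\det D\varphi(\eta)&=\det D\varphi(\eta_0)+O(|\eta-\eta_0|).
\end{aligned}$$

Tameness does not require $D\varphi$ to be Lipschitz at $\eta_0$. Our construction uses this freedom.

**Lemma 4.1.** *Fix a regular model, a parametrization and a grouping.*

*(i) If $G(\eta_0)$ is not block diagonal, the total variation distance from $\pi_t$ to the laws with independent groups converges in probability to a positive constant.*

*(ii) If $G(\eta_0)$ is block diagonal and $\hat\eta_t-\eta_0=O_P(t^{-1/2})$, then $d_{TV}(f_t,\pi_t)=o_P(1)$. If also $\varphi$ is tame at $\eta_0$, then $d_{TV}(f_t,\pi_t)=O_P(t^{-1/2})$.*

### 4.2 Main convergence result

**Theorem 4.2.** *Every regular model has a parametrization, which may be chosen arbitrarily close to the identity in the uniform norm, such that $G$ is diagonal throughout $u(\Theta)$ and $\varphi$ is tame at almost every point of $u(\Theta)$. Consequently, for every grouping and every root-$t$ consistent estimator,*

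*(i) $d_{TV}(f_t,\pi_t)=o_P(1)$ at every interior $\theta_0$;*

*(ii) $d_{TV}(f_t,\pi_t)=O_P(t^{-1/2})$ at Lebesgue-almost every $\theta_0$.*

**Remark.** The prior has a density, so the rate in (ii) holds at prior-almost every parameter value. The constant depends on $\theta_0$.

**Remark.** The construction has two steps. One reduces the off-diagonal information everywhere by adding rapid oscillations. These change the derivative by the square root of the error, but the Jacobian determinant only by the error itself. The other makes a $C^2$ map exactly orthogonal on a Cantor set of positive measure. Later oscillations are kept away from each such set, which preserves tameness on it.

### 4.3 Lower bounds over all parametrizations

**Theorem 4.3.** *Let $p_\theta(y)\propto\exp\{\theta\cdot S(y)-A(\theta)\}$ be a minimal exponential family, with $\Theta$ inside the interior of its natural parameter space. Suppose that the model is regular and obstructed. Then, for every parametrization:*

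*(i) there is no interior $\theta_0$ at which $\Delta_t=o_P(t^{-1/2})$;*

*(ii) the set of interior $\theta_0$ at which $\Delta_t=O_P(t^{-\gamma})$ for some $\gamma>1/3$ is meagre.*

**Remark.** A meagre set is a countable union of nowhere dense sets. By Baire's theorem, every open subset of $\Theta$ therefore contains values at which no exponent above $1/3$ is attained. In particular, no such rate holds uniformly on an open set.

**Remark.** For the covariance model with $d\ge4$ and scalar groups, both theorems apply. The rate in Theorem 4.2(ii) is optimal, and its exceptional null set must be residual. The situation in dimension $p\le3$ is different. There the smooth local coordinates of DeTurck and Yang (1984), with Lemma 4.1, give the rate $t^{-1/2}$ at every interior point of a sufficiently small $\Theta$.

## 5 Summary and future work

The asymptotic exactness of the C-DF stationary law depends on the coordinates. In a regular model, one fixed $C^1$ parametrization secures it everywhere and gives the parametric rate almost everywhere. For obstructed exponential families with scalar groups, this rate cannot be improved at any point, and it cannot be extended to every point of any open set.

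Several questions remain. The best exponent attainable at every parameter value is at most $1/3$ for obstructed families, but we have not determined it. The upper bound concerns the law (1) used in the theory of QGD, not the recursion that keeps old estimates inside its surrogate statistics. Our coordinates are obtained as a limit and need not preserve conjugacy, so we make no claim about computational cost. Finally, the lower bounds concern scalar groups, and larger groups may avoid the obstruction.

## Appendix

Constants $C$ and $c$ may change from line to line.

### A Proofs for a given parametrization

*Proof of Lemma 3.1.* By invariance under congruence, take $\Sigma=I$. The tangent space consists of symmetric matrices, and $R(X,Y)Z$ is a fixed nonzero multiple of $[[X,Y],Z]$ (Skovgaard, 1984).

Suppose an orthonormal basis $X_1,\dots,X_p$ satisfies (3), and put $W=[X_i,X_j]$. The skew operator $Z\mapsto[W,Z]$ has a matrix that vanishes outside rows and columns $i,j$. Its rank is therefore at most four.

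If $W$ has eigenvalues $\lambda_1,\dots,\lambda_d$, this operator has eigenvalues $\lambda_r+\lambda_s$, $r\le s$. Suppose $W\ne0$, and let $\lambda_1$ have the largest imaginary part. If $\lambda_1$ is repeated, at least three sums equal $2\lambda_1$. Otherwise, $d-1\ge3$ of the sums $\lambda_1+\lambda_s$ have positive imaginary part. Counting conjugates, the rank is at least six in both cases.

Thus all the $X_i$ commute. This is impossible, since they span the symmetric matrices. ∎

*Proof of Lemma 4.1.* Let $L_t$ be the log-likelihood ratio against $\theta_0$, let $b=\sqrt t(\theta-\theta_0)$, and let $Z_t=O_P(1)$ be the normalized score. Taylor's theorem, the central limit theorem and the law of large numbers give, uniformly on $\Theta$,
$$\big|L_t-Z_t\cdot b+\tfrac12b^\top g(\theta_0)b\big|\le O_P(t^{-1/2})(|b|^2+|b|^3).\tag{4}$$
Also $L_t\le O_P(1)-c|b|^2$ on $\Theta$ with probability tending to one. Near $\theta_0$ this follows from (4). Elsewhere it follows from identifiability and the uniform law of large numbers.

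Put $v=\sqrt t(\eta-\eta_0)$, so that $|v|\asymp|b|$. Let $q_t(v)$ be the posterior kernel, scaled so that $q_t(0)=1$, and define
$$\tilde q_t(v)=\exp\{Z_t^\top D\varphi(\eta_0)v-\tfrac12v^\top G(\eta_0)v\}.$$
Since $\varphi$ is $C^1$, we have $q_t-\tilde q_t\to0$ in probability, uniformly on bounded sets. The tail bound then gives, with a smaller $c$,
$$|q_t(v)-\tilde q_t(v)|\le r_te^{-c|v|^2}\quad\text{for all }v,\qquad r_t=o_P(1).\tag{5}$$

At a tame point, $b=D\varphi(\eta_0)v+O(t^{-1/2}|v|^2)$, and the prior ratio in $\eta$ is $1+O(t^{-1/2}|v|)$. Combine these with (4) and $|e^x-e^y|\le|x-y|\max(e^x,e^y)$. This gives (5) with $r_t=O_P(t^{-1/2})$ on the prior support. Outside the support, $|v|\ge c\sqrt t$, and the same bound follows from the Gaussian tail of $\tilde q_t$.

Integrate (5) over $\mathbb R^p$, and over each conditional slice through $\sqrt t(\hat\eta_t-\eta_0)=O_P(1)$. The corresponding integrals of $\tilde q_t$ have reciprocals that are $O_P(1)$. Hence $\pi_t$ and each factor in (1) are within $O_P(r_t)$ of their Gaussian counterparts.

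If $G(\eta_0)$ is block diagonal, the Gaussian conditionals multiply to the joint Gaussian, proving (ii). Otherwise that Gaussian has a fixed positive distance from the closed set of laws with independent groups, proving (i). ∎

### B Construction of the parametrization

Extend $g$ from a neighborhood of $\Theta$ to a smooth metric that is Euclidean outside a compact set, and regard it as a metric on a large torus $\mathbb T$. All maps below are homotopic to the identity. Such a map is a diffeomorphism whenever its derivative is everywhere invertible, because it is then a covering of degree one.

For a diffeomorphism $\varphi$, write
$$G=D\varphi^\top g(\varphi)D\varphi=H(I+E)H,$$
where $H$ is positive diagonal and $E$ has zero diagonal. Let $|E|=\max_{i,j}|E_{ij}|$, and put $J=\log\det D\varphi$. Primes denote the same quantities for $\varphi'$.

**Lemma B.1.** *Let $0<\sigma\le1/2$. There are $\varepsilon_*>0$ and $C$, depending only on $p$, $\sigma$ and the ellipticity bounds of $g$, with the following property. Let $\varphi$ be a $C^2$ diffeomorphism, smooth on $\{E\ne0\}$, with $|E|\le\varepsilon\le\varepsilon_*$. Then there is a smooth diffeomorphism $\psi$ such that $\varphi'=\varphi\circ\psi$ satisfies*
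$$|E'|\le\sigma\varepsilon,\qquad |(D\varphi'-D\varphi)\xi|\le C\sqrt\varepsilon\,|D\varphi\,\xi|\ \text{ for all }\xi,\qquad |J'-J|\le C\varepsilon.$$
*The map $\psi$ is the identity outside a compact subset of $\{|E|>\sigma\varepsilon/4\}$, and may be chosen arbitrarily close to the identity in the uniform norm.*

*Proof.* Put $\delta=\sqrt\varepsilon$. Choose a smooth $0\le\chi\le1$, supported in $\{|E|>\sigma\varepsilon/4\}$ and equal to one on $\{|E|\ge\sigma\varepsilon/2\}$. Choose smooth functions with $\sum_\nu\rho_\nu^2=1$, supported in small cubes with centers $x_\nu$ on which $H$ varies by factors $1+O(\delta)$. Arrange the cubes in $2^p$ classes, with disjoint supports within each class. For $i<j$ and $s=\pm1$, set
$$a=\chi\rho_\nu\sqrt{(2\varepsilon-sE_{ij})/2},\qquad k=H_i(x_\nu)\mathbf e_i+sH_j(x_\nu)\mathbf e_j,$$
where $\mathbf e_i$ are the standard basis vectors. These amplitudes are smooth, and $\sum_{\nu,s}sa^2=-\chi^2E_{ij}$.

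We perform one step for each class, pair and sign, so the number of steps depends only on $p$. Let $\tilde H,\tilde E$ belong to the current map. Inductively, $\tilde H_l/H_l=1+O(\delta)$ and $\tilde E=O(\delta^2)$. In each cube of the class, put
$$m=\tilde H^{-1}k,\qquad v=m_i\mathbf e_i-m_j\mathbf e_j.$$
Then $m_i=1+O(\delta)$, $m_j=s+O(\delta)$, and the other entries of $m$ vanish. In particular, $vm^\top+mv^\top$ is diagonal and $v\cdot m=O(\delta)$.

Precompose the current map with $x\mapsto x+w(x)$, where
$$w=\lambda^{-1}\tilde H^{-1}\Big\{a\,v\sin(\lambda k\cdot x)-\tfrac18a^2|v|^2m\sin(2\lambda k\cdot x)\Big\}.$$
As $\lambda\to\infty$, we have $w\to0$ uniformly and
$$P:=\tilde H\,Dw\,\tilde H^{-1}=a\cos(\lambda k\cdot x)\,vm^\top-\tfrac14a^2|v|^2\cos(2\lambda k\cdot x)\,mm^\top+o(1).$$
Take $\lambda$ so large that all $o(1)$ terms below are at most $\delta^3$. The new information matrix, multiplied on both sides by $\tilde H^{-1}$, is
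$$\begin{aligned}
&(I+P)^\top(I+\tilde E)(I+P)+o(1)\\
&\quad=I+\tilde E+a\cos(\lambda k\cdot x)(vm^\top+mv^\top)+\tfrac12a^2|v|^2mm^\top+O(\delta^3).
\end{aligned}$$
Here we used $2\cos^2y=1+\cos2y$.

The diagonal is $1+O(\delta)$, and $\frac12|v|^2m_im_j=s+O(\delta)$. The step therefore adds $sa^2$ to $\tilde E_{ij}$ and $\tilde E_{ji}$, with an error $O(\delta^3)$ in each entry. Since $P=O(\delta)$, the new map is a diffeomorphism and its derivative has changed by a relative amount $O(\delta)$. Moreover,
$$\log\det(I+P)=a\cos(\lambda k\cdot x)\,v\cdot m+O(\delta^2)=O(\delta^2).$$

After all steps, $E'=(1-\chi^2)E+O(\delta^3)$. This is at most $\sigma\varepsilon$ in norm when $\varepsilon_*$ is small. ∎

**Lemma B.2.** *Let $\varphi$ be a $C^2$ diffeomorphism with $\|D\varphi\|,\|D\varphi^{-1}\|\le M$, smooth on an open set $\Omega$. Suppose $|E|\le\varepsilon$, where $\varepsilon>0$ is small in terms of $M$. There are a compact $K\subset\Omega$ with $|K|\ge2^{-p-1}|\Omega|$ and a $C^2$ diffeomorphism $\varphi'$, smooth on $\Omega\setminus K$, such that*
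$$E'=0\ \text{ on }K,\qquad |E'|+\|D\varphi'-D\varphi\|+|J'-J|\le C_M\varepsilon.$$
*The map $\varphi'$ equals $\varphi$ outside a compact subset of $\Omega$, and may be chosen arbitrarily close to $\varphi$ in the uniform norm.*

*Proof.* Let $G^\circ$ denote the off-diagonal part of the information matrix. We first show how to correct a map $\psi$ at a point $x$. There is a quadratic polynomial $w$, with $w(x)=0$, such that $G^\circ$ and $\nabla G^\circ$ vanish at $x$ for $\psi+w$, and
$$\|Dw(x)\|\le C_M|G^\circ(x)|,\qquad \|D^2w\|\le C\big(|G^\circ(x)|+|\nabla G^\circ(x)|\big).\tag{6}$$
The right sides refer to $\psi$, and $C$ depends also on $\|D^2\psi(x)\|$.

To obtain the linear part, apply Gram–Schmidt, without normalization, to the columns of $D\psi(x)$. This changes $\nabla G^\circ(x)$ by $O(|G^\circ(x)|)$. Call the resulting map $\tilde\psi$. To change $\partial_kG_{ij}(x)$ by a prescribed array $c_{k,ij}$, symmetric in $i,j$, add the homogeneous quadratic $q$ determined by
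$$g(\partial_i\partial_kq,\partial_j\tilde\psi)=\tfrac12(c_{k,ij}+c_{i,kj}-c_{j,ik})\quad\text{at }x.$$
This proves (6).

Fix a compact subset of $\Omega$ that contains, for all small $L$, closed cubes of side $L$ with disjoint interiors covering at least half of $\Omega$. These are the cubes of level zero. Put $\tau_n=(n+2)^{-2}$. The *core* of a level-$n$ cube is the concentric cube smaller by the factor $1-\tau_n$. Bisect the core in every direction to obtain the cubes of level $n+1$.

The side lengths satisfy $L_n\asymp2^{-n}L$. Let $K$ be the set of points that lie in a cube of every level. Since $\prod_n(1-\tau_n)=1/2$, we have $|K|\ge2^{-p-1}|\Omega|$.

For each level-$n$ cube $Q$, choose a cutoff $\chi_Q$ supported in its interior and equal to one on its core, with $\|D^r\chi_Q\|\le C(\tau_nL_n)^{-r}$ for $r\le2$. Starting from $\varphi^{(0)}=\varphi$, define
$$\varphi^{(n+1)}=\varphi^{(n)}+\sum_{Q\text{ of level }n}\chi_Qw_Q,$$
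where $w_Q$ corrects $\varphi^{(n)}$ at the center of $Q$. In the rest of the proof, $C$ may depend on $\varphi$ but not on $L$ or $n$.

At level zero, (6) gives $\|D^2w_Q\|\le C$ and $\|D(\chi_Qw_Q)\|\le C_M\varepsilon+CL$.

On a level-$n$ core, $\varphi^{(n+1)}-\varphi$ is a quadratic polynomial, so the third derivatives are those of $\varphi$. As long as the first and second derivatives stay bounded there, Taylor's theorem gives $|G^\circ|\le CL_n^2$ and $|\nabla G^\circ|\le CL_n$ on that core. By (6), a cube of level $n\ge1$ therefore satisfies
$$\|D^r(\chi_Qw_Q)\|\le CL_n^{3-r}\tau_n^{-r},\qquad r=0,1,2.$$
These bounds sum over $n\ge1$ to $O(L)$. For small $L$, the assumed derivative bounds on the cores thus persist by induction, and the series converges in $C^2$.

The series is locally finite off $K$, and its limit has $G^\circ=0$ on $K$. Taking $L$ small gives the remaining assertions. ∎

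*Proof of Theorem 4.2.*

**Initialization.** Join the Euclidean metric to $g$ by $g_s=(1-s)I+sg$. Take $\varepsilon_*$ from Lemma B.1 with $\sigma=1/2$, uniformly along this path. The identity has $E=0$ for $g_0$.

If a smooth map has $|E|\le\varepsilon_*/2$ for $g_s$, then it has $|E|\le\varepsilon_*$ for $g_{s'}$ whenever $|s'-s|$ is below a constant that does not depend on the map. Lemma B.1 restores the bound $\varepsilon_*/2$. Finitely many steps give a smooth map with $|E|\le\varepsilon_*/2$ for $g$.

Further applications halve the error repeatedly, and change the derivative by factors with a convergent product. Hence there is an $M$ such that, for every small $\varepsilon_0>0$, some smooth $\varphi_0$ has $|E_0|\le\varepsilon_0$ and $\|D\varphi_0^{\pm1}\|\le M/2$.

Now fix $\sigma\le1/2$ with $C_M\sigma\le1/2$, where $C_M$ is from Lemma B.2. Then fix $\varepsilon_0$ sufficiently small, and put $\varepsilon_q=2^{-q}\varepsilon_0$.

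**Iteration.** We construct increasing compact sets $K_q$, with $K_0=\emptyset$, and $C^2$ diffeomorphisms $\varphi_q$. The map $\varphi_q$ is smooth off $K_q$, with $E_q=0$ on $K_q$ and $|E_q|\le\varepsilon_q$ everywhere.

Once $\varphi_r$ is constructed, choose $c_r>0$ and set
$$N_{r,q}=\{x:\operatorname{dist}(x,K_r)\le c_r\varepsilon_q\},\qquad q\ge r.$$
Since $E_r$ is Lipschitz and $K_r$ is compact, we may require that
$$c_r\operatorname{Lip}(E_r)\le\sigma/8,\qquad |N_{r,r}\setminus K_r|\le2^{-r}.$$
Put $Y_q=\bigcup_{r\le q}N_{r,q}$. We maintain the condition that stage $q$ changes nothing near $Y_q$.

The sets $N_{r,q}$ decrease with $q$. Thus $\varphi_q=\varphi_r$ near $N_{r,q}$, and $|E_q|\le\sigma\varepsilon_q/8$ on $Y_q$. Apply Lemma B.1. Its modification avoids $Y_q$ and reduces the error to $\sigma\varepsilon_q$. Then apply Lemma B.2 on $\Omega=\mathbb T\setminus Y_q$, and add its compact set to $K_q$.

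This defines $\varphi_{q+1}$ and $K_{q+1}$, with $|E_{q+1}|\le\varepsilon_{q+1}$. We can arrange that
$$\begin{gathered}
|\varphi_{q+1}-\varphi_q|\le\varepsilon_q^2,\qquad |J_{q+1}-J_q|\le C\varepsilon_q,\\
\|D\varphi_{q+1}-D\varphi_q\|\le C\sqrt{\varepsilon_q}.
\end{gathered}\tag{7}$$
For small $\varepsilon_0$, the bound $\|D\varphi_q^{\pm1}\|\le M$ persists. The maps therefore converge in $C^1$ to a diffeomorphism $\varphi$ with $E\equiv0$. All displacements can be taken as small as we wish.

**Tameness.** Lemma B.2 gives $|K_{q+1}\setminus K_q|\ge2^{-p-1}|\mathbb T\setminus Y_q|$, so $|\mathbb T\setminus Y_q|\to0$. By dominated convergence,
$$|Y_q\setminus K_q|\le\sum_{r\le q}|N_{r,q}\setminus K_r|\to0.$$
Hence $\bigcup_rK_r$ has full measure.

Let $x_0\in K_r$. Stage $q\ge r$ can change the map or its derivative at $x$ only if $c_r\varepsilon_q<|x-x_0|$. Summing (7) over these stages gives
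$$|\varphi(x)-\varphi_r(x)|\le Cc_r^{-2}|x-x_0|^2,\qquad |J(x)-J_r(x)|\le Cc_r^{-1}|x-x_0|.$$
Since $\varphi_r$ is $C^2$, the map $\varphi$ is tame at $x_0$.

Lift $\varphi$ to $\mathbb R^p$ and take $u=\varphi^{-1}$. A $C^1$ diffeomorphism preserves null sets, so Lemma 4.1 gives (i) and (ii). ∎

### C Proofs of the lower bounds

Let $s$ be uniform on $[-1,1]^p$. For a function $F(s)$, define its distance from the additive functions by
$$[F]=\inf_{F_1,\dots,F_p}\Big\|F-\sum_iF_i(s_i)\Big\|_1.$$
Write $\mathbb E_i$ for averaging over $s_i$, and let
$$\Pi_{\mathcal I}=\prod_{i\in\mathcal I}(1-\mathbb E_i)\prod_{i\notin\mathcal I}\mathbb E_i$$
be the Hoeffding projections. They are bounded on $L^1$, and annihilate additive functions when $|\mathcal I|\ge2$.

For $\theta_0=\varphi(\eta_0)$ and small $h$, set
$$X(s)=h^{-1}g(\theta_0)^{1/2}\{\varphi(\eta_0+hs)-\theta_0\},\qquad X_i=\Pi_{\{i\}}X.$$
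As $h\to0$, $X_i(s_i)\to c_is_i$, where $c_i=g(\theta_0)^{1/2}\partial_i\varphi(\eta_0)$. This convergence is uniform in $s$ and locally uniform in $\theta_0$. Let $T$ be the third derivative of $A$ at $\theta_0$ in the coordinates $g(\theta_0)^{1/2}\theta$.

**Lemma C.1.** *There is $\kappa=\kappa(p)>0$ with the following property. Let $\theta_0$ lie in a fixed compact subset of the interior of $\Theta$, let $h$ be small, and put $t=\lceil h^{-2}\rceil$. Suppose $P_{\theta_0}(\Delta_n>\varepsilon)\le\kappa$ for $n=t$ and $n=4t$, where $\varepsilon>0$. Then, for distinct $i,j,k$,*
$$\begin{gathered}
\Big\|X-\mathbb EX-\sum_lX_l\Big\|_1\le C\varepsilon,\qquad \|X_i\cdot X_j\|_1\le C(\varepsilon+h),\\
\|T(X_i,X_j,X_k)\|_1\le C(\varepsilon/h+h).
\end{gathered}\tag{8}$$
*The constant and the required smallness of $h$ are uniform over the compact subset.*

*Proof.* All the functions in (8) are bounded, so we may assume $\varepsilon$ is small. Let $\bar S_n$ be the mean sufficient statistic, and put
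$$\begin{aligned}
Z_n&=\sqrt n\,g(\theta_0)^{-1/2}\{\bar S_n-\nabla A(\theta_0)\},\\
B(\theta)&=A(\theta)-A(\theta_0)-\nabla A(\theta_0)\cdot(\theta-\theta_0).
\end{aligned}$$
On the cube $\eta_0+h[-1,1]^p$, the log posterior density is, up to a constant,
$$\ell(s)+\sqrt n\,h\,Z_n\cdot X(s)-nB,\tag{9}$$
where $\ell$ is the log prior density of $\eta$.

Consider data with $|Z_n|\le2$ and $\Delta_n\le\varepsilon$. Since $B(\theta)\asymp|\theta-\theta_0|^2$ on $\Theta$, the cube has posterior mass at least $c$. The conditional density of $s$ lies in $[1/C,C]$.

Conditioning a product law on a cube gives a product law. The conditional posterior is therefore within $C\varepsilon$ of a product law, and hence within $(p+1)C\varepsilon$ of the product of its own marginals. These marginal densities also lie in $[1/C,C]$. Taking logarithms shows that (9) has seminorm $[\,\cdot\,]$ at most $C\varepsilon$.

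Take balls of radius $1/(4p)$ centered at $0,\mathbf e_1,\dots,\mathbf e_p$, and let $\kappa$ be half the smallest of their standard Gaussian probabilities. By the central limit theorem, which is uniform on compact parameter sets, each ball contains a value of $Z_n$ for which $\Delta_n\le\varepsilon$.

Subtract the corresponding expressions (9) at $n=t$. The $p$ differences of the values of $Z_t$ form a matrix with bounded inverse. Thus every component of $X$ has seminorm at most $C\varepsilon$, which gives the first bound in (8).

It follows that $[\ell-tB]$ and $[\ell-4tB]$ are at most $C\varepsilon$. Subtracting again removes the prior and its Jacobian, and gives $[h^{-2}B]\le C\varepsilon$. Finally,
$$h^{-2}B=\tfrac12|X|^2+\tfrac h6T(X,X,X)+O(h^2).$$
Replace $X$ by $\mathbb EX+\sum_lX_l$, at a cost of $O(\varepsilon)$ in $L^1$. Applying $\Pi_{\{i,j\}}$ gives the second bound, and applying $\Pi_{\{i,j,k\}}$ gives the third. ∎

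**Lemma C.2.** *Let $g$ be a smooth metric on an open set and $u$ a $C^1$ diffeomorphism. Suppose that the forms $\omega^i=du_i/|du_i|_g$ are orthonormal and locally $C^\alpha$, with $2/3<\alpha<1$. Then their dual frame satisfies (3).*

*Proof.* Work on a compact subset. A subscript $h$ denotes convolution with a smooth radial kernel $\rho_h$ supported in the ball of radius $h$.

**Step 1: $\omega_h\wedge d\omega_h\to0$ uniformly for each $\omega=\omega^i$.** Fix $x$, and choose orthonormal Euclidean coordinates $(y,z)$ centered at $x$ such that $\omega(x)=a_0\,dz$. Within distance $O(h)$ of $x$,
$$\omega=a(dz-F\cdot dy),\qquad a=a_0+O(h^\alpha),\qquad F=O(h^\alpha),$$
with $F\in C^\alpha$.

Take a circle of radius at most $h$ in a plane $z=z_0$ in this neighborhood. The level set of $u_i$ through a point of the circle is a graph $z=\zeta(y)$, with $\nabla\zeta=F(y,\zeta(y))$. Hence $|\zeta-z_0|\le Ch^{1+\alpha}$ along the circle, and $\oint F(y,\zeta(y))\cdot dy=0$. Hölder continuity gives
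$$\oint\omega=O(h^{1+\alpha+\alpha^2}).$$

In polar coordinates in the $(y_r,y_{r'})$ plane, $d\omega_h(\partial_{y_r},\partial_{y_{r'}})(x)$ is an integral of such circulations against the radial derivative of $\rho_h$. It is therefore $O(h^{\alpha+\alpha^2-1})$. Since $d\omega_h=O(h^{\alpha-1})$ and $\omega_h(x)=a_0dz+O(h^\alpha)$, we obtain
$$\omega_h\wedge d\omega_h=O(h^{\alpha+\alpha^2-1}).$$
The exponent is positive.

**Step 2: $\omega_h\wedge d\omega_h=O(h^{2\alpha-1})$.** We use a dyadic summation as in Young (1936). Fix $x$, let $\bar\omega$ be the constant form $\omega(x)$, and put
$$r_n=2^{-n}h,\qquad \beta_n=\omega_{r_n}-\bar\omega,\qquad \delta_n=\beta_{n+1}-\beta_n.$$
On the ball of radius $h$ about $x$, we have $\beta_n=O(h^\alpha)$, $d\beta_n=O(r_n^{\alpha-1})$ and $\delta_n=O(r_n^\alpha)$. Moreover,
$$\beta_{n+1}\wedge d\beta_{n+1}-\beta_n\wedge d\beta_n
=\delta_n\wedge d\beta_{n+1}+d\beta_n\wedge\delta_n-d(\beta_n\wedge\delta_n).$$
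After convolution with $\rho_h$, the right side at $x$ is $O(r_n^{2\alpha-1}+h^{\alpha-1}r_n^\alpha)$. Summing shows that $(\beta_n\wedge d\beta_n)_h(x)=O(h^{2\alpha-1})$, uniformly in $n$.

Now convolve the identity
$$\omega_{r_n}\wedge d\omega_{r_n}=\bar\omega\wedge d\omega_{r_n}+\beta_n\wedge d\beta_n$$
with $\rho_h$, and let $n\to\infty$. By Step 1, $\bar\omega\wedge d\omega_h(x)=O(h^{2\alpha-1})$. Replacing $\bar\omega$ by $\omega_h(x)$ adds an error of the same order.

**Step 3: orthonormalization.** Let $\Lambda_h$ be the Gram matrix of the forms $\omega^i_h$ under $g$. We claim that
$$\Lambda_h=I+O(h^{2\alpha}),\qquad \nabla\Lambda_h=O(h^{2\alpha-1}).\tag{10}$$
Write $W(x)=(x,\omega^1(x),\dots,\omega^p(x))$. Then $\Lambda_h=\Psi(W_h)$ for a smooth $\Psi$ with $\Psi(W)\equiv I$. Expand
$$\Psi(W(x)+\xi)=I+\mathcal L\xi+\mathcal Q(\xi),$$
where $\mathcal L$ is linear, $\mathcal Q=O(|\xi|^2)$ and $D\mathcal Q=O(|\xi|)$.

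Within distance $h$ of $x$, the identity $\Psi(W)=I$ gives $\mathcal L(W-W(x))=O(h^{2\alpha})$. Its mollification and the gradient of that mollification satisfy the bounds in (10) at $x$. So does $\mathcal Q(W_h-W(x))$. This proves the claim.

The forms $\tilde\omega^i=\sum_j(\Lambda_h^{-1/2})_{ij}\omega_h^j$ are smooth and orthonormal, and converge uniformly to $\omega^i$. Their gradients are $O(h^{\alpha-1})$. By Step 2 and (10), $\tilde\omega^i\wedge d\tilde\omega^i=O(h^{2\alpha-1})$.

**Step 4: curvature.** Let $e_i$ be the frame dual to $\tilde\omega^i$, and put
$$c^m_{kl}=\tilde\omega^m([e_k,e_l]),\qquad \Gamma_{kij}=g(\nabla_{e_k}e_i,e_j).$$
All these coefficients are $O(h^{\alpha-1})$. By Step 3, $c^m_{kl}=O(h^{2\alpha-1})$ when its three indices are distinct. Koszul's formula gives the same bound for $\Gamma_{kij}$ with distinct indices.

For distinct $i,j,k,l$, the curvature component $g(R(e_k,e_l)e_i,e_j)$ equals
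$$e_k\Gamma_{lij}-e_l\Gamma_{kij}+\sum_m\big(\Gamma_{lim}\Gamma_{kmj}-\Gamma_{kim}\Gamma_{lmj}-c^m_{kl}\Gamma_{mij}\big).$$
Since $\Gamma_{kij}=-\Gamma_{kji}$, every nonzero product in the sum has a factor with three distinct indices. The sum is therefore $O(h^{3\alpha-2})$.

Against a fixed smooth test function $\chi$, integration by parts gives
$$\int\chi\,e_k\Gamma_{lij}=-\int\Gamma_{lij}\operatorname{div}(\chi e_k)=O(h^{3\alpha-2}),$$
and likewise for the second term. The frames converge uniformly and $3\alpha>2$. The limiting curvature component is thus a continuous function that vanishes as a distribution. ∎

*Proof of Theorem 4.3.*

**(i)** Suppose $\Delta_t=o_P(t^{-1/2})$ at $\theta_0$. Apply Lemma C.1 with $h=t^{-1/2}$ and $\varepsilon=o(h)$. Letting $h\to0$ in (8) gives
$$c_i\cdot c_j=0,\qquad T(c_i,c_j,c_k)=0$$
for distinct indices. Normalize the $c_i$ to an orthonormal basis $e_i$, and write $T_{ijk}=T(e_i,e_j,e_k)$.

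The curvature of the Hessian metric $g=\nabla^2A$ is, up to the sign convention,
$$R(e_i,e_j,e_k,e_l)=\tfrac14\sum_m(T_{ikm}T_{jlm}-T_{ilm}T_{jkm})$$
(Shima, 2007, Chapter 2). For distinct $i,j,k,l$, every product has a factor with three distinct indices. Thus (3) holds, a contradiction.

**(ii)** It suffices to treat one $\gamma\in(1/3,1/2)$ and then take a countable union. Put $\alpha=2\gamma$. Every interior value at which $\Delta_t=O_P(t^{-\gamma})$ belongs to one of the sets
$$\mathcal F_M=\{\theta:\ P_\theta(\Delta_t>Mt^{-\gamma})\le\kappa\ \text{ for all }t\ge M\},\qquad M=1,2,\dots$$
The variable $\Delta_t$ is a continuous function of $\bar S_t$, and the probability of a fixed event is continuous in $\theta$. Hence each $\mathcal F_M$ is closed. We show that none contains an open ball.

Suppose one does. On a smaller ball, Lemma C.1 applies for all small $h$ with $\varepsilon=Ch^\alpha$. Letting $h\to0$ gives $c_i\cdot c_j=0$. Thus $G$ is diagonal, and the forms $\omega^i=du_i/|du_i|_g$ are orthonormal. We now prove that they are $C^\alpha$.

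For the cube $Q(\eta,h)=\eta+h[-1,1]^p$, put
$$b_j(\eta,h)=3h^{-1}\mathbb E\{s_j\varphi(\eta+hs)\}.$$
These vectors converge uniformly to $\partial_j\varphi(\eta)$ as $h\to0$. Let $n_i(\eta,h)$ be the $i$th row of $(b_1,\dots,b_p)^{-1}$, normalized to Euclidean length one. Its limit $n_i(\eta)$ is the direction of $du_i$ at $\varphi(\eta)$.

Fix a cube $Q(\eta_0,h)$, and put $v_i=3\mathbb E(s_iX_i)=c_i+o(1)$. The second bound in (8) gives $\|v_i\cdot X_j\|_1\le Ch^\alpha$ for $j\ne i$. By the first bound, $v_i\cdot X$ is within $Ch^\alpha$ in $L^1$ of a function of $s_i$ alone.

Let $Q(\eta,h')\subset Q(\eta_0,h)$ with $h'\ge h/2$, and put $\zeta_i=g(\theta_0)^{1/2}v_i$. Taking first moments on this subcube gives
$$\zeta_i\cdot b_j(\eta,h')=O(h^\alpha)\quad(j\ne i),\qquad \zeta_i\cdot b_i(\eta,h')\ge c.$$
Therefore $n_i(\eta,h')=\zeta_i/|\zeta_i|+O(h^\alpha)$. The same holds for the whole cube, so
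$$|n_i(\eta,h')-n_i(\eta_0,h)|\le Ch^\alpha.\tag{11}$$

Summing (11) over concentric dyadic cubes gives $|n_i(\eta)-n_i(\eta,h)|\le Ch^\alpha$. Using (11) once more, with $h=2|\eta-\eta_0|_\infty$ and $h'=h/2$, yields
$$|n_i(\eta)-n_i(\eta_0)|\le C|\eta-\eta_0|^\alpha.$$
Since $u$ is locally Lipschitz and $g$ is smooth, the forms $\omega^i$ are $C^\alpha$ on a ball. As $\alpha>2/3$, Lemma C.2 gives (3), a contradiction. ∎
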